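# Exponential Speed-ups from Privileged Critics in Asymmetric Natural Actor-Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetric actor-critic methods train a history-dependent actor with a critic that also sees a privileged signal. Existing analyses bound the critic's error and leave open whether the actor gains more than a polynomial factor. We prove that it can gain an exponential factor over *every* learner that lacks the signal, without a model, an exploration bonus or a planner.

Our main theorem concerns on-policy temporal-difference learning with a linear head, combined with natural-gradient steps. It gives near-optimal return after polynomially many episodes when the signal measures, along unknown directions, a hidden quantity that mistakes lower and that is correlated between consecutive steps. The bound has no concentrability coefficient, because bootstrapping controls the *relative* error of exponentially small advantages. On a two-state problem of horizon $T$, the method needs $\tilde O(T^2)$ episodes, while every symmetric learner needs $\Omega(1.6^T)$.

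We exhibit two further sources of exponential speed-up: the bias of a contractive recurrent critic, and the actor's information mismatch, previously regarded as a cost. Conversely, a method that exploits neither small scales, nor bias, nor noise can be simulated without the signal at polynomial cost.

## 1 Introduction

A simulator often exposes variables that a deployed agent cannot observe. Asymmetric actor-critic methods give these variables to the critic alone (Pinto et al., 2017). If the critic also conditions on the history, the policy gradient remains unbiased, both for the full state (Baisero & Amato, 2022) and for partial signals (Ebi et al., 2026).

Why this should help the actor is less clear. Lambrechts et al. (2025) show that state access removes an aliasing term from the error of a linear critic. Anonymous (2026) extends the recurrent natural actor-critic of Cayci & Eryilmaz (2025) to privileged signals. That work describes a trade-off in which the critic loses an aliasing error and the actor acquires an *information mismatch*. Both works compare upper bounds, and the recurrent policy bound contains a trajectory-level concentrability coefficient that can be exponential in the horizon. In experiments, a privileged critic can explain much more of the return variance without improving the policy (Wei et al., 2026).

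Privileged states are known to make learning tractable for algorithms that estimate a latent model and explore deliberately (Lee et al., 2023; Cai et al., 2024). A recent preprint also separates return-only from trajectory-level observations exponentially (arXiv:2612.49488). We ask what happens when the signal enters only through the critic of an on-policy gradient method. Related work quantifies the variance that temporal-difference (TD) learning saves over Monte Carlo (Cheikhi & Russo, 2023), and analyzes greedy improvement of a random policy through its action gaps (Laidlaw et al., 2023).

We make four contributions.

1. **Scale.** We prove a global guarantee for arbitrary latent dynamics and any finite class of recurrent decision rules, under local conditions on the signal (Theorem 5.1). It gives an exponential separation even for a correctly specified critic (Corollary 5.1). The underlying relative accuracy holds in every smoothed finite environment (Proposition 5.1).
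2. **Bias.** A linear head on any contractive recurrent encoder and the signal gives an exponential separation with ordinary step sizes (Theorem 5.2).
3. **Noise.** The exact informed critic can be exponentially faster than the exact symmetric critic, although their expected updates coincide (Theorem 5.3).
4. **A converse.** Without these three effects, a privileged critic is worth at most a polynomial factor (Theorem 5.4).

To our knowledge, these are the first exponential separations between on-policy asymmetric actor-critic methods and all symmetric learners.

## 2 Background

### 2.1 Informed POMDPs

We use a finite-horizon informed partially observable Markov decision process, or POMDP (Lambrechts et al., 2024). At step $t\in\{0,\dots,T\}$, the hidden state $s_t$ emits an observation $o_t$ and, independently, a signal $i_t\in\mathbb R^d$ with $\|i_t\|\le1$. For $t<T$, the agent selects $a_t$ from a finite set $\mathcal A$ using the history $h_t=(o_0,a_0,\dots,o_t)$. The next state is drawn given $(s_t,a_t)$, and a final reward $r\in[0,1]$ is drawn given $s_T$. All kernels may depend on $t$.

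The return of a policy is $J(\pi)=\mathbb E^\pi[r]$. A *symmetric learner* is any algorithm that interacts in episodes and never sees the signals. Its computation is unrestricted.

### 2.2 History-based value functions

Let $V^\pi(h_t)$ and $Q^\pi(h_t,a)$ be the usual conditional expectations of $r$, and let $A^\pi=Q^\pi-V^\pi$. The informed versions also condition on $i_t$, and $\mathbb E[Q^\pi(h_t,i_t,a)\mid h_t]=Q^\pi(h_t,a)$. The information mismatch is the variance around this conditional mean.

We use the performance difference identity (Kakade & Langford, 2002):
$$J(\pi^\star)-J(\pi)=\sum_{t<T}\mathbb E^\pi\big[V^{\pi^\star}(h_t)-Q^{\pi^\star}(h_t,a_t)\big].\tag{1}$$

## 3 Actor-Critic Architectures

### 3.1 Actor

Let $\Pi$ be a finite class of maps from histories to actions, with $|\Pi|\ge2$. For recurrent networks with finite-precision weights, $\log|\Pi|$ is at most the number of parameter bits. For each step, the actor keeps a distribution $\mu_t(f)\propto e^{\theta_t(f)}$ on $\Pi$ and plays
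$$\pi(a\mid h_t)=(1-\xi)\,\mu_t\{f:f(h_t)=a\}+\xi/|\mathcal A|,\qquad 0<\xi\le\tfrac12.\tag{2}$$

### 3.2 Asymmetric critic

The critic reads $z_t=\phi(h_t)\oplus i_t$. Here $\phi$ is a frozen encoder with $\|\phi\|\le1$, which may be absent. We partition $\{1,\dots,T\}$ into consecutive *blocks* of length at most $L$, and each block shares one linear head:
$$\hat V_t=\bar r+\langle b_t,z_t-\bar z_t\rangle.$$
Bars denote batch means. The two extreme cases are one head per step and one head for the whole episode. We set $b_0=0$, $z_{T+1}=r$ and $b_{T+1}=1$, so that $\hat V_{T+1}=r$.

## 4 Asymmetric Natural Actor-Critic Algorithm

The algorithm starts at $\theta=0$ and runs for $N$ iterations. Iteration $n$ draws $M$ episodes from the current policy $\pi_n$ for the critic, and one more for the actor.

### 4.1 Asymmetric temporal-difference learning

Let $\delta_t=\hat V_{t+1}-\hat V_t$. The critic is the batch TD(0) fixed point (Bradtke & Barto, 1996), with ridge parameter $\lambda\ge0$. Write $\hat C_{t,u}$ for the empirical covariance of $z_t$ and $z_u$. On a block $\{p,\dots,q\}$, the fixed-point equation is
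$$(\hat K+\lambda I)\,b_q=\hat C_{q,q+1}\,b_{q+1},\qquad \hat K=\sum_{t=p}^{q}\hat C_{t,t}-\sum_{t=p}^{q-1}\hat C_{t,t+1}.\tag{3}$$
We write $C_{t,u}$ and $K$ for the population versions.

### 4.2 Asymmetric natural policy gradient

The advantage estimate $\hat A_t$ is either $\delta_t$ (*plain*) or $\delta_t/\|b_{t+1}\|$ (*normalized*). It is clipped to $[-G,G]$ and set to zero if undefined. For every $t<T$ and $f\in\Pi$,
$$\theta_t(f)\leftarrow\theta_t(f)+\eta\,\frac{\mathbf 1\{f(h_t)=a_t\}}{\pi_n(a_t\mid h_t)}\,\hat A_t,\qquad \eta=\sqrt{\frac{\log|\Pi|}{2|\mathcal A|G^2N}}.\tag{4}$$
This is a natural-gradient step for $\mu_t$, in the form of Exp4 (Auer et al., 2002). If $\Pi$ consists of all maps from a finite agent state to actions, it is the usual stochastic natural policy gradient for softmax policies.

## 5 Theoretical Insights into the Power of an Informed Critic

We first state the general guarantee and the separation it implies. We then treat bias and noise, and end with the converse. Proofs are in Appendix A.

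### 5.1 Scale: learning from exponentially small advantages

The learner knows none of the functions, vectors or policies in the following assumptions.

**Assumption 1 (One hidden direction).** For $1\le t\le T$, there are a function $y_t:\mathcal S\to[0,1]$ and vectors $v_t,m_t$ such that $\mathbb E[i_t\mid s_t]=v_t+y_t(s_t)\,m_t$. The vector $m_t$ is constant on each block.

Write $y_t=y_t(s_t)$, $y_{T+1}=r$ and $Y(h_t,a)=\mathbb E[y_{t+1}\mid h_t,a_t=a]$.

**Assumption 2 (Mistakes lower the hidden quantity).** Some policy $\pi^\star$ follows a rule $f_t\in\Pi$ at each step $t$, and there are constants $\alpha_t\in(0,1]$ such that, for all $h_t$ and $a$,
$$V^{\pi^\star}(h_t)-Q^{\pi^\star}(h_t,a)\le\alpha_t\big(Y(h_t,f_t(h_t))-Y(h_t,a)\big).$$
In addition, either $\pi^\star$ is optimal after every history, or $d=1$.

**Assumption 3 (Local correlation).** There is $c\in(0,1]$ such that, under every policy (2):

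- $\|m_t\|\ge c$ and $\operatorname{Cov}(i_t)\succeq cI$ for $1\le t\le T$;
- $\operatorname{Cov}(y_t,y_{t+1})\ge c$ whenever $t$ ends a block.

**Theorem 5.1 (Global guarantee without concentrability).** *Let $\varepsilon\in(0,1)$. Run the algorithm with $z_t=i_t$, $\lambda=0$, normalized advantages, $G=6/c$ and $\xi=\varepsilon/(3T)$. There is an absolute constant $C_0$ such that, under Assumptions 1–3, if*
$$N\ge C_0\frac{|\mathcal A|T^2L^2\log|\Pi|}{c^6\varepsilon^2},\qquad M\ge C_0\frac{L^6}{c^{12}}\log\frac{2T}{c\varepsilon},$$
*then*
$$\frac1N\sum_{n=1}^N\mathbb E\,J(\pi_n)\ge J(\pi^\star)-\varepsilon.$$

The critic need not represent the value function of any iterate. The bound does not depend on the numbers of states or observations, or on the actor's memory length. Only neighboring steps must be correlated, so the correlation between an early signal and the reward may be exponentially small.

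Two families illustrate the assumptions.

- Take any POMDP for which $\Pi$ contains a policy that is optimal after every history. Add the history and the reward to the state, and let $y_t$ be the history-state value of that policy. Then Assumption 2 holds with equality. With a single block, the correlation condition only asks that $\operatorname{Var}(r)\ge c$.
- Take a POMDP with states $\{0,1\}$, arbitrary observations, $i_t=s_t$ and $r=s_T$. Suppose that every action preserves the state with probability bounded away from $1/2$ from above, and that neither state becomes rare. Then every policy built from memoryless rules in $\Pi$ is a valid comparator.

The second family contains a noisy version of the combination lock of Krishnamurthy et al. (2016).

**The two-state lock.** The actions are $0$ and $1$, and observations are constant. A key $x\in\{0,1\}^T$ is unknown, and $\Pr(s_0=1)=3/4$. At step $t$, action $x_t$ preserves the state, while the other action flips it with probability $1/4$. The optimal return is $3/4$.

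**Corollary 5.1 (Exponential separation).** *Consider the two-state lock with $T\ge5$, and let $\Pi$ consist of the two constant rules.*

1. *With one head per step, the algorithm reaches expected average return $3/4-\varepsilon$ in $\tilde O(T^2/\varepsilon^2)$ episodes, for every key. For $t\ge1$, the informed value function of every policy (2) is affine in $i_t$, so the critic is correctly specified.*
2. *Every symmetric learner that uses at most $\frac12(8/5)^T$ episodes outputs, for some key, a policy with expected return at most $5/8$.*

Under the uniform policy, the value at step 1 has slope $(3/4)^{T-1}$ in $i_1$. Regressing the return on $i_1$ estimates this slope with an error of order $M^{-1/2}$. Equation (3) instead multiplies estimates of $T-1$ one-step slopes, each between $1/2$ and $1$. The product is tiny, but $O(\log T)$ episodes determine its sign.

Relative accuracy is not confined to two states. It holds generically, in the sense of smoothed analysis (Spielman & Teng, 2004). Let $\operatorname{sp}(v)=\max v-\min v$.

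**Proposition 5.1 (Relative accuracy is generic).** *Fix a POMDP with $S\ge2$ states whose reward is a function of $s_T$, and fix a memoryless policy. Draw independent distributions $U_{t,s}$ uniformly from the simplex. Perturb the POMDP so that, with probability $\nu$, the successor of $s$ at step $t$ is drawn from $U_{t,s}$.*

*Let $V_t(s)=\mathbb E[r\mid s_t=s]$, and let $\hat V_t$ be the tabular batch TD estimate from the hidden states. For $\varepsilon,\beta\in(0,1)$, a batch of $\operatorname{poly}(S,T,1/\nu,1/\varepsilon,1/\beta)$ episodes ensures*
$$\operatorname{sp}(\hat V_t-V_t)\le\varepsilon\operatorname{sp}(V_t)\quad\text{for all }1\le t\le T,$$
*with probability at least $1-\beta$ over the perturbation and the batch.*

### 5.2 Bias: a recurrent encoder with fading memory

We now remove the normalization and include the encoder. As in Anonymous (2026), one head is shared across time and reads the concatenation of a recurrent state and the signal.

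**The corridor.** Let $T=k+D$. Observations are constant, actions are binary, and $x\in\{0,1\}^k$ is an unknown key. A hidden head start $e$ is uniform on $\{0,1\}$, and
$$i_t=y_t=\tfrac12\Big(e+\tfrac1k\,\#\{j<\min(t,k):a_j=x_j\}\Big),\qquad r=\mathbf 1\{y_T\ge\tfrac12\}.$$
A policy that plays the entire key with probability $p$ has return $(1+p)/2$.

Call $\phi$ *$\varrho$-contractive* if final histories with the same last $D$ inputs have encodings within distance $2\varrho^D$. This holds for the rescaled state of any bounded recurrent network whose update contracts by $\varrho<1$, whatever its width.

**Theorem 5.2 (Separation through bias).** *Let $\varepsilon\in(0,1/2]$ and $D\ge C_0\log(2k/\varepsilon)/(1-\varrho)$, for an absolute constant $C_0$. Use a single block, plain advantages and the two constant rules. There are parameters for which, for every key and every $\varrho$-contractive encoder, the algorithm reaches expected average return $1-\varepsilon$ in $\operatorname{poly}(T,1/\varepsilon)$ episodes.*

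*A symmetric learner with $n$ episodes has expected return at most $\frac12+(n+1)2^{-k-1}$ for some key.*

The encoder forgets the early actions before the reward arrives. The critic therefore treats the best linear predictor of $r$ from $i_T$ as if it were the reward. This predictor gives credit for each correct action, which the true reward does not.

### 5.3 Noise: the information mismatch as a search mechanism

Finally, suppose the critic is exact.

**The paired lock.** Let $T=2k$, $\mathcal A=\{\pm1\}$ and $x\in\{\pm1\}^k$. For $0\le j<k$, the observation at steps $2j$ and $2j+1$ is $j$. If $a_{2j}=x_j$, set $u_j=0$. Otherwise, draw $u_j$ as a uniform sign. The signal is $u_j$ at step $2j+1$ and zero at even steps. The reward is Bernoulli with mean
$$\frac14+\frac12\mathbf 1\{u=0\}+\frac1{4k}\sum_{j<k}u_j\,a_{2j+1}.$$
The return is $1/4$ plus half the probability of playing the key at the even steps.

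Take $\pi(a\mid o)\propto e^{\theta(o,a)}$, start at $\theta=0$, and after each episode set
$$\theta(o,a)\leftarrow\theta(o,a)+2k\sum_{t<T:\,o_t=o}A^\pi(h_t,i_t,a)\quad\text{for all }o,a.\tag{5}$$
Up to the step size, this direction solves the compatible regression of Kakade (2001) on that episode, with the actions averaged under $\pi$.

**Theorem 5.3 (Separation through mismatch).** *In the paired lock, for every $N\ge1$ and $\beta\in(0,1)$:*

1. *With probability at least $1-\beta$, update (5) plays the key in all but $O\big(k^3\beta^{-2}\log^2(2kN/\beta)\big)$ of the first $N$ episodes.*
2. *Replace $A^\pi(h_t,i_t,a)$ by $A^\pi(h_t,a)$, which leaves the expected update at every $\theta$ unchanged. With probability at least $1-Nk^2(3/4)^{k-1}$, each of the first $N$ policies plays the key with probability at most $(3/4)^k$.*
3. *A symmetric learner with $n$ episodes has expected return at most $\frac14+(n+1)2^{-k-1}$ for some key.*

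A mistake creates mismatch, and the mismatch randomly moves the logit responsible for it. The logit wanders until it stops producing mistakes. Removing the mismatch can therefore cost an exponential factor. The proof of part 1 is unchanged if the exponentially small advantages are rounded to zero.

Parameter-dependent noise is known to steer supervised learning (Blanc et al., 2020), and unbiased estimators are known to change the limit of natural policy gradient (Chung et al., 2021). Here the noise carries information that no symmetric learner has.

### 5.4 A converse

Consider any learner that runs for $N$ iterations. In iteration $n$, it chooses a policy $\pi_n$ and features $\psi_n(h,a)\in[-1,1]^{d_\psi}$. A critic, built in any way from privileged data, returns an estimate $\hat g_n$ of
$$g_n=\mathbb E^{\pi_n}\sum_{t<T}\psi_n(h_t,a_t)\,Q^{\pi_n}(h_t,a_t).$$
The learner has *resolution* $\sigma$ if its choices depend on the privileged data only through the vectors $\lfloor\hat g_n/\sigma+W_n\rfloor$. Here the $W_n$ are fresh and uniform on $[0,1]^{d_\psi}$. This model includes natural gradients, since estimating the Fisher matrix needs no signal.

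**Theorem 5.4 (Simulation without the signal).** *Suppose that $\mathbb E\|\hat g_n-g_n\|_1\le\zeta$ for every $n$. Replace the critic by a Monte Carlo average over $M$ episodes without signals. The law of the sequence of policies then changes in total variation by at most*
$$\frac N\sigma\Big(\zeta+\frac{d_\psi T}{\sqrt M}\Big).$$

The argument follows the rounding simulations of Abbe et al. (2021) and Impagliazzo et al. (2022). For polynomial $N$ and $d_\psi$, a super-polynomial advantage thus requires super-polynomially fine resolution, or an error that is visible at the actor's resolution. Such an error consists of bias and noise. Sections 5.1–5.3 realize these three possibilities.

The theorem also limits what additive error bounds can prove. Suppose a guarantee tolerates inverse-polynomial gradient errors and remains valid as the critic becomes exact and the batches grow. Then a symmetric learner attains the same guarantee at polynomial cost.

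## 6 Conclusion

A privileged critic can make an on-policy actor exponentially more sample-efficient than any symmetric learner. Mean-squared critic error does not detect this gain. The useful advantages can lie far below that error, and the critic's bias or the actor's mismatch can be what drives learning.

Our analysis freezes the encoder and solves the batch TD equations exactly. Theorem 5.1 restricts the mean of the signal to one direction per block, and its running time is linear in $|\Pi|$ unless the class factorizes. Theorems 5.2 and 5.3 concern constructed environments. Trained encoders, and global guarantees for signals of higher rank, remain open.

## References

Abbe, Kamath, Malach, Sandon, and Srebro. On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*, 2021.

Anonymous. Theoretical insights into informed value estimation for asymmetric recurrent natural actor-critic. Under review at ICLR 2027, 2026.

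Auer, Cesa-Bianchi, Freund, and Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

Baisero and Amato. Unbiased asymmetric reinforcement learning under partial observability. *AAMAS*, 2022.

Blanc, Gupta, Valiant, and Valiant. Implicit regularization for deep neural networks driven by an Ornstein-Uhlenbeck like process. *COLT*, 2020.

Bradtke and Barto. Linear least-squares algorithms for temporal difference learning. *Machine Learning*, 1996.

Cai, Liu, Oikonomou, and Zhang. Provable partially observable reinforcement learning with privileged information. *NeurIPS*, 2024.

Cayci and Eryilmaz. Recurrent natural policy gradient for POMDPs. *TMLR*, 2025.

Cheikhi and Russo. On the statistical benefits of temporal difference learning. *ICML*, 2023.

Chung, Thomas, Machado, and Le Roux. Beyond variance reduction: Understanding the true impact of baselines on policy optimization. *ICML*, 2021.

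Ebi, Ernst, Böhm, and Lambrechts. Informed asymmetric actor-critic: Leveraging privileged signals beyond full-state access. *ICML*, 2026.

Hardt and Price. The noisy power method: A meta algorithm with applications. *NeurIPS*, 2014.

Identifying optimal decisions from local information in reinforcement learning. Preprint, arXiv:2612.49488.

Impagliazzo, Lei, Pitassi, and Sorrell. Reproducibility in learning. *STOC*, 2022.

Kakade. A natural policy gradient. *NeurIPS*, 2001.

Kakade and Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

Krishnamurthy, Agarwal, and Langford. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.

Laidlaw, Russell, and Dragan. Bridging RL theory and practice with the effective horizon. *NeurIPS*, 2023.

Lambrechts, Bolland, and Ernst. Informed POMDP: Leveraging additional information in model-based RL. *Reinforcement Learning Journal*, 2024.

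Lambrechts, Ernst, and Mahajan. A theoretical justification for asymmetric actor-critic algorithms. *ICML*, 2025.

Lee, Agarwal, Dann, and Zhang. Learning in POMDPs is sample-efficient with hindsight observability. *ICML*, 2023.

Pinto, Andrychowicz, Welinder, Zaremba, and Abbeel. Asymmetric actor critic for image-based robot learning. arXiv:1710.06542, 2017.

Ross and Bagnell. Reinforcement and imitation learning via interactive no-regret learning. arXiv:1406.5979, 2014.

Spielman and Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM*, 2004.

Wei, Pu, Fan, Xue, and Li. To critic or not to critic. arXiv:2611.32013, 2026.

## A Proofs

The proofs use four elementary lemmas, collected in Appendix B. Matrix norms are operator norms.

### A.1 Proof of Theorem 5.1

The critic argument resembles the noisy power method (Hardt & Price, 2014). The actor argument follows Ross & Bagnell (2014), with a learned critic in place of their expert.

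**Step 1: the direction of each head.** Put $\omega=c/(8L)$ and $\tau=(c\omega)^3$. Call an iteration *good* if $\|\hat C_{t,u}-C_{t,u}\|\le\tau$ for all $1\le t\le T$ and $u\in\{t,t+1\}$. Let $m_{T+1}=1$ and $e_t=m_t/\|m_t\|$. We claim that in a good iteration,
$$b_t\ne0\quad\text{and}\quad\langle b_t,e_t\rangle\ge\omega\|b_t\|\qquad(1\le t\le T+1).\tag{6}$$

The claim holds at $T+1$. Consider a block ending at $q$, and assume the claim at $q+1$. Since $\tau\le c/2$, Assumption 3 and Lemma B.1 give $w^\top\hat Kw\ge\frac c2\|w\|^2$ for all $w$. Hence $\|\hat K^{-1}\|\le2/c$. Each empirical covariance has norm at most one, so $\|\hat K\|\le2L$.

For $w=\hat K^{-1}e_q$, these bounds give
$$\|w\|\ge\frac1{2L},\qquad \langle w,e_q\rangle=w^\top\hat Kw\ge\frac c2\|w\|^2\ge2\omega\|w\|.\tag{7}$$

Given the states, the signals and the reward are independent. Thus $C_{q,q+1}=\operatorname{Cov}(y_q,y_{q+1})\,m_qm_{q+1}^\top$, and
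$$\hat C_{q,q+1}\frac{b_{q+1}}{\|b_{q+1}\|}=\rho\,e_q+\Delta,\qquad\rho\ge c^3\omega,\quad\|\Delta\|\le\tau.$$
By (3), $b_q$ is a positive multiple of $w+\hat K^{-1}\Delta/\rho$. The second summand has norm at most
$$\frac{2\omega^2}{c}=\frac{\omega}{4L}\le\frac\omega2\|w\|.$$
So $b_q\neq0$, and the unit vectors along $b_q$ and $w$ differ by at most $\omega$. Together with (7), this proves (6). The argument never uses the size of $b_{q+1}$.

**Step 2: the actor's expected gain.** In a good iteration, (3) gives $\|b_t\|\le(2/c)\|b_{t+1}\|$ for every $t$. Hence $|\delta_t|/\|b_{t+1}\|\le2+4/c\le G$, and clipping is inactive.

Fix $t<T$. Let $\mu_n$ be the step-$t$ weights in iteration $n$, and define
$$\Gamma_{n,t}=\mathbb E^{\pi_n}\Big[Y(h_t,f_t(h_t))-\sum_f\mu_n(f)\,Y(h_t,f(h_t))\Big]\in[-1,1].$$
Given $h_t$, the action is independent of $i_t$. The term $\hat V_t$ therefore contributes equally to every rule's expected gain $q_n(f)$, defined in Lemma B.3. By Assumption 1, in a good iteration,
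$$q_n(f_t)-\langle\mu_n,q_n\rangle=\gamma_n\Gamma_{n,t},\qquad\gamma_n=\frac{\langle b_{t+1},m_{t+1}\rangle}{\|b_{t+1}\|}\ge c\omega.$$
In any iteration, the left side is at least $-2G$. If each iteration is good with probability at least $1-\beta$, Lemma B.3 gives
$$\frac1N\sum_n\mathbb E\big[\mathbf 1_{\rm good}\,\gamma_n\Gamma_{n,t}\big]\le R+2G\beta.$$

If $\pi^\star$ is optimal after every history, Assumption 2 implies $\Gamma_{n,t}\ge0$. If $d=1$, then $\gamma_n=|m_{t+1}|$ in every good iteration. In both cases,
$$\frac1N\sum_n\mathbb E\,\Gamma_{n,t}\le\frac{R+2G\beta}{c\omega}+\beta.$$

**Step 3: the return.** By (1), (2) and Assumption 2,
$$J(\pi^\star)-J(\pi_n)\le\sum_{t<T}\alpha_t(\Gamma_{n,t}+\xi).$$
The expected average suboptimality is therefore at most
$$\frac{TR}{c\omega}+T\beta\Big(\frac{2G}{c\omega}+1\Big)+T\xi.$$
The last term equals $\varepsilon/3$. The condition on $N$ makes Lemma B.3 applicable and bounds the first term by $\varepsilon/3$. Choose $\beta$ so that the second term equals $\varepsilon/3$. By Lemma B.2, the condition on $M$ achieves this $\beta$ at accuracy $\tau$. ∎

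### A.2 Proof of Corollary 5.1

**Part 1.** Under (2), the actions are independent of each other and of the current state. Let $\rho_t=(1+\Pr(a_t=x_t))/2\in[1/2,1]$. Then
$$V^\pi(h_t,i_t)=\tfrac12+(i_t-\tfrac12)\prod_{t\le u<T}\rho_u,$$
which is affine in $i_t$. Also $\Pr(s_t=1)\in[1/2,3/4]$. Hence $\operatorname{Var}(s_t)\ge3/16$ and $\operatorname{Cov}(s_t,s_{t+1})=\rho_t\operatorname{Var}(s_t)\ge3/32$.

Take $y_t=s_t$, and let $\pi^\star$ play the key. Then $Q^{\pi^\star}=Y$, so Assumptions 1–3 hold with $d=1$, $\alpha_t=1$ and $c=3/32$. Apply Theorem 5.1 with $L=1$.

**Part 2.** An action string with $w$ mistakes has mean reward $\frac12+\frac14 2^{-w}$. Let $P_x$ be the law of the learner's run under key $x$. Let $P_0$ be its law when all rewards are fair coins. For Bernoulli laws,
$$\operatorname{kl}\big(\tfrac12\,\big\|\,\tfrac12+\tfrac14 2^{-w}\big)=-\tfrac12\log(1-4^{-w-1})\le4^{-w-1}.$$
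For a fixed string and a uniform key, $\mathbb E\,4^{-w}=(5/8)^T$ and $\mathbb E\,2^{-w}=(3/4)^T$.

With $n\le\frac12(8/5)^T$ episodes, the chain rule bounds the average of $\operatorname{KL}(P_0\|P_x)$ by $\frac n4(5/8)^T\le\frac18$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

The output policy has return $\frac12+\frac14Z_x$, where $Z_x\in[0,1]$ is its mean of $2^{-w}$. Under $P_0$, the average of $Z_x$ over keys is $(3/4)^T\le1/4$. Its average under the laws $P_x$ is thus at most $1/2$. ∎

### A.3 Proof of Proposition 5.1

Under a memoryless policy, the states form a Markov chain with matrices $P_t=(1-\nu)P_t^0+\nu U_t$, where $P_t^0$ is fixed. Let $P_{t:u}=P_t\cdots P_{u-1}$, with $P_{t:t}=I$. Let $\chi_{t,u}$ be the largest total variation distance between two rows of $P_{t:u}$. Then $\operatorname{sp}(P_{t:u}v)\le\chi_{t,u}\operatorname{sp}(v)$.

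**Cancellation is unlikely.** If $U$ is uniform on the simplex, then $\langle U,v\rangle$ has density at most $S/\operatorname{sp}(v)$. To see this, condition on all coordinates except two at which $v$ is largest and smallest. If these two sum to $B$, then $\langle U,v\rangle$ is uniform on an interval of length $B\operatorname{sp}(v)$, and $\mathbb E[1/B]=S-1$.

Let $\kappa=3S^2T^2/(\nu\beta)$. We claim that, with probability at least $1-\beta/3$,
$$\chi_{t,u}\operatorname{sp}(V_{u+1})\le\kappa\operatorname{sp}(V_t)\qquad(1\le t\le u<T).\tag{8}$$
Fix $t$ and $u$, and condition on all layers except $u$. This fixes the left side, which we may assume positive. Let $\ell$ be the difference of two rows $s,s'$ of $P_{t:u}$ that attain $\chi_{t,u}$. Then
$$V_t(s)-V_t(s')=\ell^\top P_uV_{u+1},$$
and $|\ell(j)|\ge2\chi_{t,u}/S$ for some state $j$. The randomness of $U_{u,j}$ alone bounds the density of this difference by $S^2/(2\nu\chi_{t,u}\operatorname{sp}(V_{u+1}))$. So (8) fails for this pair with probability at most $S^2/(\nu\kappa)$. A union bound proves the claim.

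**Estimation.** With probability at least $1-\beta/3$, every entry of every $U_t$ is at least $\beta/(3S^3T)$. Each state then has probability at least $\nu\beta/(3S^3T)$ at each step $t\ge1$. Except with probability $\beta/3$, a polynomial batch visits all these states and estimates every row of $P_1,\dots,P_{T-1}$ to $\ell_1$ error $\tau=\varepsilon/(2T\kappa)$.

Batch TD gives $\hat V_T=V_T$ and $\hat V_t=\hat P_t\hat V_{t+1}$. Therefore
$$\hat V_t-V_t=\sum_{u=t}^{T-1}P_{t:u}(\hat P_u-P_u)\hat V_{u+1}.$$
Assume the conclusion at all later steps, so that $\operatorname{sp}(\hat V_{u+1})\le2\operatorname{sp}(V_{u+1})$. By (8), the right side has span at most $2T\tau\kappa\operatorname{sp}(V_t)=\varepsilon\operatorname{sp}(V_t)$. Backward induction completes the proof. ∎

### A.4 Proof of Theorem 5.2

The lower bound follows from Lemma B.4. For the upper bound, fix an iteration and let $p$ be its probability of playing the key.

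**Step 1: an approximate fixed point.** Let $b^\circ=\operatorname{Cov}(y_T,r)/\operatorname{Var}(y_T)$ and $w^\circ=0\oplus b^\circ$. We have $\operatorname{Var}(y_T)\in[1/16,1/8]$ and $\operatorname{Cov}(e,r)=(1-p)/4$. The number of correct actions has nonnegative covariance with $r$. These facts and Cauchy–Schwarz give
$$1-p\le b^\circ\le2.$$

The population residual of $w^\circ$ is
$$C_{T,T+1}-Kw^\circ=\sum_{t=1}^{T-1}b^\circ\operatorname{Cov}(z_t,y_{t+1}-y_t)+\operatorname{Cov}(z_T,r-b^\circ y_T).$$
The sum vanishes, because $y_{t+1}-y_t$ depends only on $a_t$, which is independent of $z_t$. In the last term, the signal coordinate vanishes by the choice of $b^\circ$. Finally, $\phi(h_T)$ is within $2\varrho^D$ of a function of the last $D$ actions, and those actions are independent of $(y_T,r)$. Since $\operatorname{Var}(r-b^\circ y_T)\le1/4$, the residual has norm at most $\varrho^D$.

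**Step 2: the fitted critic.** Suppose $\varrho^D\le\lambda$. Call the iteration *good* if $\hat K$ and $\hat C_{T,T+1}$ are within $\lambda$ of their population values. Write the fitted head as $w^\circ+v$. In a good iteration, (3) gives $\|(\hat K+\lambda I)v\|\le6\lambda$. Since $v^\top\hat Kv\ge0$, it follows that
$$\|v\|\le6,\qquad v^\top\hat Kv\le36\lambda,\qquad v^\top Kv\le72\lambda.$$

The head has norm at most $8$, so clipping at $G=46$ is inactive. By Lemma B.1, the variables $\langle v,z_1\rangle$ and $\langle v,z_{t+1}-z_t\rangle$, for $1\le t<T$, have variance at most $144\lambda$. Each action has probability at least $\xi/2$. Conditioning on an action therefore moves their means by at most $12\sqrt{2\lambda/\xi}$. For $t<k$, this gives
$$\mathbb E[\delta_t\mid a_t=x_t]-\mathbb E[\delta_t\mid a_t\ne x_t]\ge\frac{1-p}{2k}-24\sqrt{2\lambda/\xi}.\tag{9}$$

**Step 3: the actor.** The expected regret at step $t$ against the correct rule is the left side of (9) times the weight of the wrong rule. By a union bound, these weights sum to at least $1-p-k\xi$ over $t<k$. If each iteration is good with probability at least $1-\beta$, summing Lemma B.3 over $t<k$ gives
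$$\frac1N\sum_n\mathbb E(1-p_n)^2\le k\xi+48k^2\sqrt{2\lambda/\xi}+2k^2R+(4k^2G+1)\beta.$$

Choose $\xi=\varepsilon^2/k$, and let $\lambda$ be a small constant times $\varepsilon^6/k^5$. Choose $N$ and $1/\beta$ polynomially large. Each of the four terms is then at most $\varepsilon^2$. The condition on $D$ gives $\varrho^D\le\lambda$, and Lemma B.2 with $\tau=\lambda/(2T)$ gives a polynomial $M$. Since $1-J(\pi_n)=(1-p_n)/2$, Jensen's inequality completes the proof. ∎

### A.5 Proof of Theorem 5.3

Let $\ell_j=\theta(j,x_j)-\theta(j,-x_j)$. A *mistake at $j$* is the event $a_{2j}\ne x_j$, which has probability $1/(1+e^{\ell_j})$. The informed action gap in favor of $x_j$ equals $x_ju_j/(2k)$ at step $2j+1$. At step $2j$, it equals
$$\tfrac12\,\mathbf 1\{\text{no mistake before }j\}\prod_{l>j}\pi(x_l\mid l)\ge0.\tag{10}$$
Thus (5) adds to $\ell_j$ the term $x_ju_j$ and a nonnegative term.

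**Part 1.** For each $j$, draw in advance the independent uniform signs that $x_ju_j$ will take at successive mistakes. Let $(X_m)$ be their partial sums. After $m$ mistakes at $j$, we have $\ell_j\ge X_m$.

Put $\Lambda=\lceil\log(2kN/\beta)\rceil$ and $m_0=\lceil(2k\Lambda/\beta)^2\rceil$. By the reflection principle,
$$\Pr\Big(\max_{m\le m_0}X_m<\Lambda\Big)=\Pr(-\Lambda\le X_{m_0}<\Lambda)\le\frac{\Lambda}{\sqrt{m_0}}\le\frac\beta{2k}.$$
Once the walk reaches $\Lambda$, we have $\ell_j\ge\Lambda$ until the next mistake at $j$. That mistake occurs within $N$ episodes with probability at most $Ne^{-\Lambda}\le\beta/(2k)$. By a union bound over $j$, there are at most $km_0$ mistakes in total, with probability at least $1-\beta$.

**Part 2.** The symmetric gap is zero at odd steps and equals (10) at even steps. So every $\ell_j$ is nondecreasing. While all $\ell_j\le1$, each correct action has probability at most $3/4$. The expected increase of $\sum_j\ell_j$ in one episode is then at most $k^2(3/4)^{k-1}$. Stop the process when some $\ell_j$ first exceeds $1$, and apply Markov's inequality to the stopped sum after $N$ episodes.

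**Part 3.** A symmetric learner never sees the signs $u_j$. Given its actions, the reward is Bernoulli$(1/4)$ unless it plays the key. Apply Lemma B.4. ∎

### A.6 Proof of Theorem 5.4

Run the learner with its critic. In iteration $n$, also compute the average $\tilde g_n$ of $r\sum_t\psi_n(h_t,a_t)$ over $M$ fresh episodes of $\pi_n$. This average has conditional mean $g_n$, and each coordinate of a summand is bounded by $T$. Hence
$$\mathbb E\|\hat g_n-\tilde g_n\|_1\le\zeta+d_\psi T/\sqrt M.$$

For real $a,b$ and uniform $W\in[0,1]$, we have $\Pr(\lfloor a+W\rfloor\ne\lfloor b+W\rfloor)\le|a-b|$. Summing over coordinates and iterations bounds the probability that the two rounded estimates ever differ by the stated quantity. Until they differ, the run is also a run of the Monte Carlo learner. Continuing the two learners separately afterwards gives the required coupling. ∎

## B Auxiliary Results

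**Lemma B.1 (The TD matrix).** *On a block $\{p,\dots,q\}$, let $X_t=\langle w,z_t\rangle$. Then*
$$2\,w^\top Kw=\operatorname{Var}X_p+\operatorname{Var}X_q+\sum_{t=p}^{q-1}\operatorname{Var}(X_{t+1}-X_t).$$
*The same identity holds for $\hat K$ with empirical variances.*

*Proof.* Expand the variances of the differences and compare with (3). ∎

**Lemma B.2 (Covariance estimation).** *Let $\tau,\beta\in(0,1)$. For an absolute constant $C_1$, if $M\ge C_1\tau^{-2}\log(2T/\beta)$, then with probability at least $1-\beta$ we have $\|\hat C_{t,u}-C_{t,u}\|\le\tau$ for all $1\le t\le T$ and $u\in\{t,t+1\}$.*

*Proof.* The average of $M$ independent vectors of norm at most $2$ has expected distance at most $2/\sqrt M$ from its mean. By McDiarmid's inequality, the distance is $O(\sqrt{\log(2/\beta')/M})$ except with probability $\beta'$. Apply this to $z_t$ and, in Frobenius norm, to $z_tz_u^\top$. Take a union bound over these $O(T)$ averages. ∎

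**Lemma B.3 (Actor regret; cf. Auer et al., 2002).** *Fix $t$. Let $g_n(f)$ be the factor multiplying $\eta$ in (4), and let $q_n(f)$ be its expectation given everything up to the $n$-th critic fit. Then $|q_n(f)|\le G$. If $N\ge|\mathcal A|\log|\Pi|/(2\xi^2)$, then for every $f\in\Pi$,*
$$\frac1N\sum_n\mathbb E\big[q_n(f)-\langle\mu_n,q_n\rangle\big]\le R:=G\sqrt{\frac{8|\mathcal A|\log|\Pi|}{N}}.$$

*Proof.* By importance weighting, $q_n(f)$ is the mean of $\hat A_t$ when $\pi_n$ is followed until step $t$ and $f$ chooses $a_t$. This gives $|q_n(f)|\le G$.

The condition on $N$ implies $\eta|g_n|\le1$. Apply $e^a\le1+a+a^2$, valid for $|a|\le1$, to the normalizing constant of $\mu_n$ and telescope:
$$\sum_n\big(g_n(f)-\langle\mu_n,g_n\rangle\big)\le\frac{\log|\Pi|}\eta+\eta\sum_n\langle\mu_n,g_n^2\rangle.$$
Since $\xi\le1/2$, we have $\langle\mu_n,g_n^2\rangle\le2G^2/\pi_n(a_t\mid h_t)$, whose expectation is $2|\mathcal A|G^2$. Substitute the value of $\eta$. ∎

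**Lemma B.4 (Searching for a key).** *Suppose the observations are a fixed sequence, and the reward has one fixed law unless $k$ designated binary actions equal a uniformly random key. After $n$ episodes, the output policy of any symmetric learner plays the key with probability at most $(n+1)2^{-k}$.*

*Proof.* Count one execution of the output policy as episode $n+1$. Until the key is first played, the run can be coupled with a run in which the reward always has the fixed law. The $n+1$ action strings of that run are independent of the key, so each matches it with probability $2^{-k}$. ∎
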